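# An Exact Growth Condition for Global Input and State Delay Compensation in Uncertain Second-Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global tracking is studied for fully actuated second-order systems with unknown time-invariant nonlinearities, an unknown constant positive state delay, and an unknown constant input delay. The delays lie in known intervals and may be arbitrarily long. The state is measured exactly, the input is unconstrained, and the undelayed dynamics obey a known forward completeness bound. A bound $\rho(R,V)$ is known for the Lipschitz constants of the nonlinearities on $\|x\|\le R$, $\|\dot x\|\le V$. Without disturbances, one causal controller achieves global asymptotic tracking for all such systems if and only if $\liminf_{V\to\infty}\rho(R,V)/V=0$ for every $R$. For polynomial bounds, the critical degree of growth is therefore two. With bounded disturbances and globally Lipschitz undelayed dynamics, it is $\min\{2,1+1/\kappa\}$. Here $\kappa$ is the integer part of the ratio of the largest input delay to the smallest state delay, and this ratio is assumed not to be an integer.

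## I. Introduction

An input delay of any length can be compensated by prediction when the plant is known. This is classical for linear systems [1], [2]. It extends to forward complete nonlinear systems [3] and to nonlinear systems with both input and state delays [4]. Recent work gives sequential predictors for globally Lipschitz retarded systems with long known delays [5]. Delay-adaptive designs allow an unknown constant input delay [6], [7]. All of these results use a model of the plant.

Robust designs dispense with the model but restrict the delay. Kamalapurkar, Fischer, Obuz, and Dixon [8] obtain uniformly ultimately bounded tracking for uncertain second-order systems with an unknown state delay and a small known input delay. Their result is regional in general, and global when the functions bounding the slope of the uncertainty are constant. They ask whether knowledge of the input delay can be dropped. This is done in [9], under gain conditions that again restrict the delay. Long unknown delays have also been treated for uncertain feedforward systems (see the discussion in [5]). These results do not say how fast an unknown nonlinearity may grow before delay makes global tracking impossible.

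Such limits are known in discrete time. For a scalar stochastic system with one unknown parameter, the critical growth exponent is four [10]. For an unknown scalar function, even the Lipschitz constant must be below $3/2+\sqrt2$ [11]. Under sampled control, the product of the slope and the sampling period is limited [12].

This paper determines the limit for the system of [8] when the nonlinearities are time-invariant and the state delay is constant and positive. Exact measurements, unconstrained inputs, and the prior bounds of Section II are assumed.

a) Without disturbances, global asymptotic tracking is possible exactly when the bound on the Lipschitz constant grows sublinearly along some sequence of speeds (Theorems 1 and 2). The lengths of the delays, knowledge of their values, and growth in position play no role. When the condition fails, every controller diverges doubly exponentially on some plant of the class.

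b) With disturbances and globally Lipschitz undelayed dynamics, there is a second limit, set by the ratio of the two delays. For polynomial bounds it is determined up to boundary cases (Theorems 1 and 3).

c) Time invariance is needed. A slowly drifting coefficient in front of a known convex superlinear term defeats every controller (Theorem 4).

The main step is an experiment that identifies the dynamics on an arbitrarily large ball and leaves the state almost where it would have been without the experiment. Visiting distant positions quickly requires a high speed $V$. The part of the resulting force that cannot be calibrated beforehand has size $O(\rho(R,V))$ and acts for a time $O(1/V)$. This produces the growth condition.

Short test inputs are used for local identification in [13]. The selection of models that fit past data, and its analysis by compactness, follow consistent model chasing [14]. The proof of Theorem 2 uses the idea in [11] of defining the nonlinearity only when the state enters an unexplored region. Since [8] permits time-dependent nonlinearities and state delays, its theorem is not a special case of the results below.

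## II. Dynamic System

Consider, for $t\ge0$,
$$\ddot x(t)=f(z(t))+g(z(t-\tau_s))+d(t)+U(t),\qquad U(t)\triangleq u(t-\tau_i),\tag{1}$$
where $x,u\in\mathbb R^n$ and $z\triangleq(x,\dot x)$ is measured. The initial history of $z$ is continuous, and $u=0$ at negative times. Norms are Euclidean, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. Let $Q(R,V)\triangleq\{(x,v):\|x\|\le R,\ \|v\|\le V\}$.

**Assumption 1.** A continuous function $\rho:[0,\infty)^2\to[1,\infty)$, nondecreasing in each argument, is known. The functions $f,g$ belong to the set $\mathcal G_\rho$ of maps $\mathbb R^{2n}\to\mathbb R^n$ that are $\rho(R,V)$-Lipschitz on every $Q(R,V)$ and have norm at most $\rho(0,0)$ at the origin.

Such maps are bounded on $Q(R,V)$ by $m(R,V)\triangleq(1+R+V)\rho(R,V)$. Write $\rho(R)\triangleq\rho(R,R)$ and $m(R)\triangleq m(R,R)$.

**Assumption 2.** A nondecreasing function $\beta$ is known with the following property. Every solution of $\ddot x=f(x,\dot x)+w(t)$ with $\|z(0)\|\le r$ and $\|w\|_\infty\le r$ exists on $[0,1]$ and satisfies $\|z\|\le\beta(r)$ there. It is assumed that $\beta(r)\ge4r$, so that $f=0$ is admissible. A known global Lipschitz bound for $f$ is denoted by $L$, with $L=\infty$ if there is none.

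**Assumption 3.** The disturbance is continuous, and $\|d\|_\infty\le\bar d$ with $\bar d$ known. The desired trajectory $x_d\in C^2$ is known in advance. Both $z_d\triangleq(x_d,\dot x_d)$ and $\ddot x_d$ are bounded in norm by a constant $b$.

**Assumption 4.** Constants $h>0$ and $0<\underline\tau\le\bar\tau$ are known. The state delay is an unknown constant in $[\underline\tau,\bar\tau]$. The input delay is an unknown constant in $[0,h]$.

*Remark 1.* Some forward completeness is unavoidable, because no control acts before time $\tau_i$. Assumption 2 holds, for example, if $v^Tf(x,v)\le c(1+\|x\|^2+\|v\|^2)$ with $c$ known. Since $\tau_s>0$, the term $g$ cannot cause finite escape, however fast it grows.

## III. Control Objective

A *controller* is any rule that assigns $u(t)$ from the record of $z$ up to time $t$ and produces a locally integrable input. The objective is one controller that keeps $z$ and $u$ bounded and makes $z$ track $z_d$, for every admissible plant and initial history.

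The design uses the growth condition
$$\liminf_{V\to\infty}\frac{\rho(R,V)}{V}=0\quad\text{for every }R\ge0.\tag{2}$$
Global disturbance rejection uses, in addition,
$$L<\infty,\qquad\lim_{R\to\infty}\frac{\rho(R)^\kappa}{R}=0,\qquad\text{where }\kappa\triangleq\lfloor h/\underline\tau\rfloor.\tag{3}$$

**Start-up.** Apply $u=\mathbf e_1$ on $[1,2)$ and $u=0$ otherwise. All other terms on the right of (1) are continuous, so the first corner of $\dot x$ at a positive time occurs at $1+\tau_i$. This determines $\tau_i$.

Move the time origin to $h+\bar\tau+2$. Then $z$ has been recorded on $[-\bar\tau,0]$. Keep $U=0$ on $[0,h]$. Every later value $U(t)$ can be assigned from data up to time $t-h$. The signal
$$w\triangleq\ddot x-U=F[z]+d,\qquad F[\zeta](t)\triangleq f(\zeta(t))+g(\zeta(t-\tau_s)),\tag{4}$$
is available up to the current time.

A *model* is a triple $M=(\hat f,\hat g,\hat\tau)\in\mathcal G_\rho\times\mathcal G_\rho\times[\underline\tau,\bar\tau]$ in which $\hat f$ is $L$-Lipschitz. The operator $F_M$ is defined as in (4). By the Arzelà–Ascoli theorem, the set $\mathcal M$ of models is compact under locally uniform convergence.

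**Design constants.** Let $h'\triangleq(\kappa+1)\underline\tau$ and $\Delta\triangleq h'-h>0$. For $y\in\mathbb R^{2n}$, let $P_y$ be the cubic on $[0,\Delta]$ with $(P_y,\dot P_y)(0)=y$ and $(P_y,\dot P_y)(\Delta)=0$. Fix $K\ge1$ such that $\|(P_y,\dot P_y)\|$ and $\|\ddot P_y\|$ are at most $K\|y\|$. Define
$$A(r)\triangleq h'e^{(1+\min\{L,\rho(r)\})h'},\qquad\Gamma(r)\triangleq A(r)\big(1+A(r)\rho(r)\big)^\kappa.\tag{5}$$

Let $H\triangleq2\bar\tau+h+1$ and $T\triangleq(2n+3)H$. Let $\bar z$ be the solution of (1) with the recorded history, the actual disturbance, and $U\equiv0$. If $r$ bounds $\bar z$ up to some time, then $\beta(m(r)+\bar d)$ bounds it for a further time $\min\{1,\underline\tau\}$. Hence a number $B\ge1$ can be computed, as a nondecreasing function of the norm of the recorded history, such that
$$\|\bar z\|\le B-1\ \text{ on }[-\bar\tau,T+h],\qquad\|\dot{\bar z}\|\le B\ \text{ on }[0,T+h].\tag{6}$$

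If (3) holds, then $\Gamma(r)/r\to0$, and the radius $R$ is selected so that
$$R>3K\big(B+b+1+15\bar d\,\Gamma(R)\big).\tag{7}$$
Otherwise, let $R\triangleq3K(B+b+3)$. In both cases, set
$$R_1\triangleq R+2B,\qquad\Lambda\triangleq2R+4m(R)+\bar d+b,\qquad\gamma\triangleq\frac{\min\{1,1/\Gamma(R)\}}{(48+\Lambda)\rho(R_1)}.\tag{8}$$
Choose points $\zeta_1,\dots,\zeta_N$ in the ball of radius $R+B$ in $\mathbb R^{2n}$ so that every point of that ball is within $\gamma$ of one of them.

**Experiment.** The experiment superimposes a continuous, piecewise affine path $\pi=(\pi_x,\pi_v)$ on $\bar z$. For a speed $V\ge R+B$, let $\Xi\triangleq\{\pm V\mathbf e_1,\dots,\pm V\mathbf e_n\}$. Four kinds of segment are used:

- a *hold*, of duration $\delta$, on which $\pi=(0,\xi)$ with $\xi\in\Xi$;
- a *cruise*, on which $\dot\pi_x=\pi_v=\xi$ with $\xi\in\Xi$;
- a *dwell*, on which $\pi=\zeta_k$;
- a *ramp*, of duration $\delta'$, on which $\pi_x$ is constant and $\pi_v$ is affine.

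A *pulse* consists of one hold. A *tour* treats $\zeta_1,\dots,\zeta_N$ in turn. For each $k$, it cruises from zero to the position component of $\zeta_k$ one coordinate at a time, dwells at $\zeta_k$, and returns by the same route. In both pulses and tours, ramps are inserted between segments and at the two ends, so that $\pi$ is continuous and begins and ends at zero.

A tour has at most $2nN$ cruises, of total path length at most $S\triangleq2N\sqrt n(R+B)$. At all times, $\|\pi_x\|\le R+B$ and $\|\pi_v\|\le V$.

There are $2n+2$ probes, starting at times $H,2H,\dots,(2n+2)H$. The first $2n$ are pulses, one for each $\xi\in\Xi$. The last two are tours, with dwell times $\theta$ and $\theta/(4N)$, respectively. Let $I$ be the union of the probe intervals, and let $\pi=0$ outside $I$.

Define $C_0\triangleq\exp\big((T+h)(1+2\rho(B))+2\big)$ and
$$\lambda\triangleq\rho(R_1,V+B),\qquad\mu\triangleq m(R_1,V+B),\qquad E\triangleq\lambda R_1+2m(B)+\bar d.\tag{9}$$
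The parameters must satisfy the following requirements:

- every probe lasts at most $\sigma\triangleq\min\{\gamma/B,\underline\tau/2\}$;
- the second tour lasts at most $\theta/2$;
- $\delta'\le\delta$ and $2\mu\delta'\le E\delta$;

and
$$12Nm(R_1)\theta+36\,\frac{ES}{V}+92nN\mu\delta\le\frac{\gamma}{C_0}.\tag{10}$$
They are met by choosing, in order, $\theta$ small, $V$ large, $\delta$ small, and $\delta'$ small. Indeed, $N$, $S$, and $R_1$ do not depend on these parameters, and (2) gives $E/V\to0$ along a sequence of speeds. This is the only use of (2).

The pulses calibrate the cruises. If the hold with velocity $\xi$ occupies $[s,s+\delta]$, let
$$\bar w_\xi(r)\triangleq\frac1\delta\int_{s+r}^{s+r+\delta}w\,dt,\qquad f_\xi\triangleq\bar w_\xi(0),\qquad g_\xi\triangleq\bar w_\xi(r_\xi),$$
where $r_\xi$ maximizes $\|\bar w_\xi\|$ over $[\underline\tau,\bar\tau]$. The input on $[0,T+h]$ is
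$$U\triangleq\dot\pi_v-c,\qquad c\triangleq\sum_W\big(f_\xi\mathbf 1_W+g_\xi\mathbf 1_{W+r_\xi}\big),\tag{11}$$
where $W$ ranges over the time intervals of the cruises and $\xi$ is the velocity on $W$. The calibration data are complete by time $(2n+1)H-h$, so (11) is causal. Moreover, $\pi=0$ on $[T-2\bar\tau,T+h]$ and $U=0$ on $[T-\bar\tau,T+h]$.

**Tracking law.** Let $t_k\triangleq T+k\Delta$ for $k\ge0$, and let $\Pi$ be the projection onto the ball of radius $R$. At time $t_k$, the input $U$ is already fixed up to $t_k+h$. Select $M_k\in\mathcal M$ to minimize $\max_{[0,t_k]}\|w-F_M[z]\|$.

Define $\hat z_k=(\hat x_k,\dot{\hat x}_k)$ to equal $z$ up to $t_k$ and to solve
$$\ddot{\hat x}_k=F_{M_k}[\Pi\hat z_k]+U\tag{12}$$
on $[t_k,t_k+h]$. On $(t_k+h,t_k+h']$, with $y=(\hat z_k-z_d)(t_k+h)$, set
$$\hat x_k(t)\triangleq x_d(t)+P_y(t-t_k-h),\qquad U\triangleq\ddot{\hat x}_k-F_{M_k}[\Pi\hat z_k].\tag{13}$$
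Thus (12) holds on all of $[t_k,t_k+h']$, and $\hat z_k=z_d$ at $t_k+h'=t_{k+1}+h$.

## IV. Stability Analysis

**Theorem 1.** *Let Assumptions 1–4 and (2) hold. Under the controller of Section III, $z$ and $u$ are bounded and*
$$\limsup_{t\to\infty}\|z(t)-z_d(t)\|\le C\|d\|_\infty\tag{14}$$
*in each of the following cases.*

*a) The initial history has norm at most $r$ and $\|d\|_\infty\le d^*$. Here $r$ is arbitrary and is not used by the controller, and $d^*>0$ and $C$ depend only on $r$ and the known data. In particular, tracking is global and asymptotic when $d=0$.*

*b) Condition (3) holds. The initial history and the admissible disturbance are then arbitrary, and $C$ depends only on the known data.*

The proof rests on two properties of the experiment.

**Lemma 1.** *On $[0,T+h]$, $\|z-\bar z-\pi\|\le\gamma$. In particular, $\|z\|\le B$ on $[0,T+h]\setminus I$.*

*Proof.* Let $e=(e_x,e_v)\triangleq z-\bar z-\pi$ and $\ell\triangleq\rho(B+\|\pi_x\|,B+\|\pi_v\|)$. Define
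$$J(t)\triangleq\int_0^t\Big(\mathbf 1_I\ell+\|\pi_v-\dot\pi_x\|+\big\|F[\bar z+\pi]-F[\bar z]-c\big\|\Big)ds.$$
By (11), $\dot e_x=e_v+\pi_v-\dot\pi_x$ and $\dot e_v=F[z]-F[\bar z]-c$. As long as $\|e\|\le1$,
$$\|\dot e(t)\|\le\big(1+\ell(t)+\ell(t-\tau_s)\big)\sup_{s\le t}\|e(s)\|+\dot J(t).$$
Outside $I$, $\ell=\rho(B)$, and the integral of $\ell$ over $I$ is included in $J$. Since $e=0$ initially and $\gamma<1$, Gronwall's inequality gives, for $t\le T+h$,
$$J(t)\le\gamma/C_0\ \Longrightarrow\ \|e\|\le\gamma\ \text{ on }[0,t].\tag{15}$$

The difference $F[\bar z+\pi]-F[\bar z]$ is a sum over segments. A segment $W$ contributes an $f$ term supported on $W$ and a $g$ term supported on $W+\tau_s$. Hence $J$ can be bounded segment by segment.

Each of the $2N$ dwells contributes at most $6m(R_1)\theta$. There are at most $14nN$ holds and ramps, each contributing at most $6\mu\delta$. In particular, (10) and (15) prove the lemma up to the start of the first tour, which covers the collection of the calibration data.

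Whenever $\pi_v(t)=\xi\in\Xi$ and $\|y\|\le B$,
$$\|f(y+\pi(t))-f(0,\xi)\|\le\lambda R_1,\qquad\|g(y+\pi(t))-g(0,\xi)\|\le\lambda R_1.\tag{16}$$
Consider a hold $[s,s+\delta]$. During it, $t-\tau_s\notin I$, so $\|f_\xi-f(0,\xi)\|\le E$.

For $t\in[s+\underline\tau,s+\bar\tau+\delta]$, one has $t\notin I$. Therefore $w(t)$ is within $E$ of $g(0,\xi)\mathbf 1_{[s,s+\delta]}(t-\tau_s)$, except when $t-\tau_s$ lies in a ramp, where the bound is $E+\mu$. Averaging gives
$$\|\bar w_\xi(r)-\chi(r)g(0,\xi)\|\le2E,\qquad\chi(r)\triangleq\max\{0,1-|r-\tau_s|/\delta\},$$
for $r\in[\underline\tau,\bar\tau]$. Since $\|\bar w_\xi(r_\xi)\|\ge\|\bar w_\xi(\tau_s)\|$, it follows that $(1-\chi(r_\xi))\|g(0,\xi)\|\le4E$. Consequently,
$$\|g_\xi-g(0,\xi)\|\le6E,\quad\text{and either }|r_\xi-\tau_s|<\delta\text{ or }\|g(0,\xi)\|\le4E.\tag{17}$$

Now let $W$ be a cruise, of duration $|W|$. On $W$, $\pi_v=\dot\pi_x$ and $\ell\le E$. By (16), its $f$ term differs from $f_\xi\mathbf 1_W$ by at most $2E|W|$ in $L^1$. By (16) and (17), its $g$ term differs from $g_\xi\mathbf 1_{W+r_\xi}$ in $L^1$ by at most
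$$7E|W|+\|g(0,\xi)\|\,\|\mathbf 1_{W+\tau_s}-\mathbf 1_{W+r_\xi}\|_{L^1}\le15E|W|+2\mu\delta.$$
The cruise thus contributes at most $18E|W|+2\mu\delta$ to $J$.

There are at most $4nN$ cruises, of total duration at most $2S/V$. Summing all contributions bounds $J(T+h)$ by the left side of (10), and (15) completes the proof. ∎

The state delay need not be identifiable, since $g$ may be constant. The two tours ensure that a model which fits the data is accurate nevertheless.

**Lemma 2.** *Suppose $M\in\mathcal M$ satisfies $\|F_M[z]-F[z]\|\le\nu$ on $[0,T]$. If $\zeta$ is $\Lambda$-Lipschitz and $\|\zeta\|\le R$ on $[t-\bar\tau,t]$, then*
$$\|F_M[\zeta](t)-F[\zeta](t)\|\le7\nu+1/\Gamma(R).$$

*Proof.* Write $M=(\hat f,\hat g,\hat\tau)$, $\tilde f\triangleq\hat f-f$, and $\epsilon\triangleq3\gamma\rho(R_1)$. The hypothesis is
$$\|\tilde f(z(s))+\hat g(z(s-\hat\tau))-g(z(s-\tau_s))\|\le\nu,\qquad s\in[0,T].\tag{18}$$
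Lemma 1 and (6) give two facts.

(i) If $s,s'\in[0,T]\setminus I$ and $|s-s'|\le\sigma$, then $\|z(s)-z(s')\|\le3\gamma$.

(ii) If $\|y\|\le R$, each tour has a dwell on which $\|z-y\|\le3\gamma$. To find it, take $\zeta_k$ within $\gamma$ of $y-\bar z(s_0)$, where $s_0$ is the start of the tour.

All these states lie in the ball of radius $R_1$. Each replacement by (i) or (ii) therefore changes $f$, $g$, $\hat f$, or $\hat g$ by at most $\epsilon$. Below, $y,y'$ are arbitrary points of the ball of radius $R$.

Take $s,s'$ in dwells of the first tour associated with $y,y'$. The delayed times in (18) lie outside $I$. Subtracting the two instances of (18) gives
$$\|\tilde f(y)-\tilde f(y')\|\le2\nu+6\epsilon.\tag{19}$$

Suppose first that $|\hat\tau-\tau_s|\le\theta/2$. Let $s-\tau_s$ be the midpoint of a dwell of the first tour associated with $y$. Then $s-\hat\tau$ lies in the same dwell, and $\|z(s)\|\le B\le R$. By (18) and (19),
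$$\|\tilde f(y')+\hat g(y)-g(y)\|\le3\nu+8\epsilon.$$
Along $\zeta$, the delay mismatch adds at most $\rho(R)\Lambda\theta\le\rho(R_1)\Lambda\gamma$. The claim follows from (8).

Suppose instead that $|\hat\tau-\tau_s|>\theta/2$, so that the mismatch exceeds the duration of the second tour. Take $s-\tau_s$ and $s'-\tau_s$ in dwells of that tour associated with $y,y'$. Then $s$, $s'$, $s-\hat\tau$, and $s'-\hat\tau$ lie outside $I$. Subtraction gives
$$\|g(y)-g(y')\|\le2\nu+5\epsilon.$$
Exchanging the two delays gives the same bound for $\hat g$. At $s=T$, all three arguments in (18) have norm at most $B$. Replacing them by the corresponding values of $\zeta$ gives the bound $7\nu+16\epsilon\le7\nu+1/\Gamma(R)$. ∎

*Proof of Theorem 1.* Let $D\triangleq\|d\|_\infty$ and $\omega\triangleq1+15D\,\Gamma(R)$. In both cases,
$$3K(B+b+\omega)<R.\tag{20}$$
In case b), this follows from (7). If (3) fails, the argument leading to (6) also bounds the start-up, so $R\le\bar R$ for some $\bar R$ determined by $r$ and the known data. Then (20) holds with $d^*=1/(15\Gamma(\bar R))$.

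*Prediction error.* Let $t\in[t_k,t_k+h']$. Suppose that $\|z\|\le R$ on $[t_k-\bar\tau,t]$ and $\|w-F_{M_k}[z]\|\le\eta$ on $[t_k,t]$. By (4) and (12), $\tilde z\triangleq z-\hat z_k$ satisfies
$$\|\dot{\tilde z}(s)\|\le\big(1+\min\{L,\rho(R)\}\big)\|\tilde z(s)\|+\rho(R)\|\tilde z(s-\hat\tau_k)\|+\eta,$$
where $\hat\tau_k\ge\underline\tau$ is the delay of $M_k$. Let $a_j$ be the maximum of $\|\tilde z\|$ up to $\min\{t,t_k+j\underline\tau\}$. Then $a_0=0$, and Gronwall's inequality gives $a_j\le A(R)(\eta+\rho(R)a_{j-1})$. After $\kappa+1$ steps,
$$\|z-\hat z_k\|\le\Gamma(R)\eta\quad\text{on }[t_k,t].\tag{21}$$

The true plant is a model with misfit at most $D$, so $M_k$ also has misfit at most $D$. Lemma 2 therefore applies to $M_k$ with $\nu=2D$. As long as $\|z\|\le R$ and $\|\dot z\|\le\Lambda$ from time $T-\bar\tau$ onward, one may take $\eta=15D+1/\Gamma(R)$. Then (21) reads $\|z-\hat z_k\|\le\omega$.

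*Boundedness.* The following bounds are proved by induction on $k$:

- $\|z\|<R$ on $[T-2\bar\tau,t_k+h]$;
- $\|\dot z\|\le\Lambda$ almost everywhere on $[T-\bar\tau,t_k+h]$;
- $\|(z-z_d)(t_k+h)\|\le B+b+\omega$.

For $k=0$, they follow from Lemma 1 and $U=0$ on $[T-\bar\tau,T+h]$. If they hold for $k$, then $\|(\hat z_k-z_d)(t_k+h)\|\le B+b+2\omega$. By (13) and (20),
$$\|U\|\le b+R+2m(R)\quad\text{on }(t_k+h,t_{k+1}+h].$$
On this interval, as long as $\|z\|\le R$, (1) gives $\|\dot z\|\le\Lambda$. Hence $\|z-\hat z_k\|\le\omega$ and
$$\|z\|\le b+K(B+b+2\omega)+\omega<R.$$
Thus $\|z\|$ cannot reach $R$. At the right endpoint, $\hat z_k=z_d$, which completes the induction. It follows that $z$ and $u$ are bounded.

*Ultimate bound.* Let $\eta_k$ and $\omega_k$ be the maxima of $\|w-F_{M_k}[z]\|$ and $\|z-\hat z_k\|$ over $[t_k,t_k+h']$. Take a subsequence along which $\eta_k$ tends to its upper limit and $M_k$ converges. Since $z$ is bounded and Lipschitz on $[T-\bar\tau,\infty)$, the functions $F_{M_k}[z]$ are uniformly Cauchy on $[T,\infty)$ along this subsequence.

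If $t_j\ge t_k+h'$, then $M_j$ fits the data on $[t_k,t_k+h']$ to within $D$. Therefore
$$\eta_k\le D+\sup_{t\ge T}\|F_{M_k}[z]-F_{M_j}[z]\|.$$
Hence $\limsup\eta_k\le D$, and (21) gives $\Omega\triangleq\limsup\omega_k\le\Gamma(R)D$.

For $k\ge1$, (13) gives $\|z-z_d\|\le\omega_k+K(\omega_k+\omega_{k-1})$ on $[t_k+h,t_{k+1}+h]$. Thus
$$\limsup_{t\to\infty}\|z-z_d\|\le3K\Omega.$$
If (3) fails, this proves a) with $C=3K\Gamma(\bar R)$.

Suppose that (3) holds. For large $k$, both $z$ and $\hat z_k$ lie in the ball of radius $R'\triangleq b+1+4K\Omega$ on $[t_k-\bar\tau,t_k+h']$. The projection $\Pi$ maps this ball into itself, so (21) holds with $\Gamma(R')$ in place of $\Gamma(R)$. Consequently,
$$\Omega\le D\,\Gamma(b+1+4K\Omega).$$
Since $D\le\bar d$ and $\Gamma$ is sublinear, $\Omega\le\Omega_0$ for a constant $\Omega_0$ determined by the known data. This proves b), and with it a), with $C=3K\Gamma(b+1+4K\Omega_0)$. ∎

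*Remark 2.* After start-up, the controller only needs to assign $U(t)$ from data up to $t-h$. Theorem 1 therefore also holds for a time-varying $C^1$ input delay that is known in advance and satisfies $0\le\tau_i\le h$ and $\dot\tau_i<1$.

*Remark 3.* Theorem 1 is an existence result. The experiment uses exact measurements, large inputs, and brief large excursions of the state. Neither Lyapunov stability nor robustness to measurement noise is claimed.

## V. Necessity of the Growth Conditions

In this section the delays are constant, positive, and known to the controller. Closed-loop solutions are then constructed uniquely by steps. If two solutions agree up to time $t$, their delayed states agree up to $t+\tau_s$ and their inputs $U$ agree up to $t+\tau_i$. Auxiliary symbols are local to each proof.

**Theorem 2.** *Suppose that (2) fails, and let $f=0$ and $d=0$. For any $\tau_i,\tau_s>0$, there are an initial history and constants $c_1,c_2>0$ with the following property. For every controller, some smooth $g\in\mathcal G_\rho$ yields*
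$$\max_{0\le s\le t}\|x(s)\|\ge c_1\exp(e^{c_2t})\quad\text{for all large }t.$$

*Proof.* There are $R_0,V_0,c>0$ such that $\rho(R,V)\ge cV$ for $R\ge R_0$ and $V\ge V_0$. Set
$$a\triangleq\tfrac12\min\{\tau_i,\tau_s\},\qquad N\triangleq\lceil\tau_s/a\rceil+1,\qquad\epsilon\triangleq\frac{c}{5a+8a^2},\qquad q\triangleq\frac{\epsilon a^2}{8N}.$$
Choose a smooth $\alpha:\mathbb R\to[0,1]$, supported in $(0,1)$, with $\int\alpha\ge1/2$ and $|\alpha'|\le5$. Choose a smooth $\psi\ge0$ that vanishes on $[-1/8,1/8]$ and satisfies $|\psi'|\le1$ and $\psi(s)\ge|s|-1/4$. For $X\ge R_0$ and $D\ge8aV_0$, define
$$G_{X,D}(x,v)\triangleq\epsilon D^2\,\alpha\!\left(\frac{|x_1|-X}{D}\right)\psi\!\left(\frac{av_1}{D}\right).$$
On its support, $|x_1|\ge R_0$ and $|v_1|\ge D/(8a)\ge V_0$. There,
$$\|\nabla G_{X,D}\|\le5\epsilon a|v_1|+\epsilon aD\le c|v_1|.$$
Hence any locally finite sum of terms $\pm G_{X,D}\mathbf e_1$ with disjoint intervals $(X,X+D)$ is smooth and belongs to $\mathcal G_\rho$.

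For a given solution, let $Y(t)\triangleq\max_{-\tau_s\le s\le t}|x_1(s)|$. Finite sums $g_k$ of the above form and times $t_k$ are constructed inductively. For the solution with $g=g_k$, put $X_k\triangleq Y(t_k)$ and $D_k\triangleq Y(t_k+a)-X_k$. The induction hypothesis is
$$g_k=0\ \text{ for }|x_1|\ge X_k,\qquad R_0\le X_k\le2ND_k,\qquad D_k\ge\max\{3/q,\,8aV_0\}.\tag{22}$$
Start with $g_0=0$, $t_0=0$, and the history $x(s)=V(s+\tau_s)\mathbf e_1$. No control acts before $\tau_i$, so $X_0=V\tau_s$ and $D_0=Va$. Thus (22) holds for large $V$.

Given (22), consider $g^\pm\triangleq g_k\pm G_{X_k,D_k}\mathbf e_1$. Both solutions agree with the solution for $g_k$ up to $t_k+\tau_s$. On $[t_k+\tau_s,t_k+\tau_s+2a]$, they have the same input and delayed state, so
$$\ddot x_1^+(t)-\ddot x_1^-(t)=2G_{X_k,D_k}(z(t-\tau_s))\ge0.$$
During $[t_k,t_k+a]$, $|x_1|$ crosses the interval $[X_k,X_k+D_k]$. Whatever its speed,
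$$\int_{t_k}^{t_k+a}G_{X_k,D_k}(z)\,dt\ge\epsilon D_k^2\left(\frac a{D_k}\int_{t_k}^{t_k+a}\alpha\!\left(\frac{|x_1|-X_k}{D_k}\right)|\dot x_1|\,dt-\frac a4\right)\ge\frac{\epsilon aD_k^2}{4}.$$
The two positions therefore differ by at least $\epsilon a^2D_k^2/2$ at time $t_k+\tau_s+2a$. Let $g_{k+1}$ be the choice with the larger $|x_1|$ at that time. For its solution,
$$Z\triangleq Y(t_k+(N+1)a)\ge2NqD_k^2\ge6ND_k\ge2(X_k+D_k).$$

Since $Y(t_k+a)=X_k+D_k\le Z/2$, the function $Y$ increases by at least $Z/(2N)$ on one of the next $N$ intervals of length $a$. Let $t_{k+1}$ be the left endpoint of that interval. Then
$$X_k+D_k\le X_{k+1}\le Z\le2ND_{k+1},\qquad qD_{k+1}\ge(qD_k)^2,$$
and (22) holds for $k+1$.

The limit $g\triangleq\lim g_k$ is a locally finite sum of the required form. Since $g=g_k$ for $|x_1|\le X_k$, its solution agrees with that for $g_k$ up to $t_k+\tau_s$. Hence $Y(t_k+a)\ge3^{2^k}/q$ with $t_k\le kNa$, which proves the claim. ∎

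The next result shows that a restriction such as (3) is needed even when the plant is known.

**Theorem 3.** *Let $\kappa$ be a positive integer, and suppose that $\tau_i>\kappa\tau_s>0$ and $1+1/\kappa<p\le2$. Let $f=0$ and $g(x,v)=G(v_1)\mathbf e_1$, where $G(v)=\int_0^v(1+s^2)^{(p-1)/2}ds$. For every $\bar d>0$, there is an initial history such that, for every controller, some smooth $d$ with $\|d\|_\infty,\|\dot d\|_\infty\le\bar d$ makes $\dot x$ unbounded.*

*Proof.* Write $v=\dot x_1$ and $q=p-1\le1$. Since $q\kappa>1$, there is $\lambda>1$ such that
$$q\sum_{l=1}^{\kappa-1}\lambda^{-l}\le1<q\sum_{l=1}^{\kappa}\lambda^{-l}\triangleq S.\tag{23}$$
Let $\alpha_i\triangleq\exp(M\lambda^i)$, with $M$ fixed below. The letter $c$ denotes positive constants independent of $M$, of the indices, and of the controller.

Choose $a\in(0,\tau_s]$ so that $P\triangleq\tau_s+a$ satisfies $\kappa P+2a\le\tau_i$. Define the subadditive functionals
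$$A_i(v)\triangleq\int_{iP}^{iP+a}|v|^q\,dt.$$
Fix a nonzero smooth $\varphi\ge0$, supported in $(-a,0)$, with $|\varphi|,|\dot\varphi|\le\bar d$. Step $j\ge1$ adds $\vartheta\varphi(t-jP)\mathbf e_1$ to the disturbance, for some $\vartheta\in[0,1]$. Before step $j$, the hypothesis is
$$A_i(v)\ge2^{i-j-\kappa+1}\alpha_i,\qquad j\le i<j+\kappa.\tag{24}$$
For $j=1$ and $d=0$, these windows precede $\tau_i$. A history with a large constant positive velocity therefore gives (24).

At step $j$, let $\eta$ be the change in $v$ caused by the added term. The input is unchanged up to $(j+\kappa)P+a$. Until that time, $\eta$ depends continuously on $\vartheta$, and it is nonnegative and nondecreasing because $G$ is increasing. Also,
$$G(v+\eta)-G(v)\ge c\max\{|v|,\eta\}^q\eta,$$
as is seen by integrating $G'$ over the quarter of $[v,v+\eta]$ next to its endpoint of largest modulus. Integration over $[iP,iP+a]$ and Jensen's inequality give
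$$\eta((i+1)P)\ge c\max\big\{\eta(iP)A_i(v),\ A_i(\eta)^{1+1/q}\big\},\qquad j\le i<j+\kappa.\tag{25}$$

Take the largest $\vartheta\in[0,1]$ such that $A_i(\eta)\le A_i(v)/2$ for all these $i$. If $\vartheta=1$, then $\eta(jP)\ge c$. Otherwise, equality holds for some $i$, and (23)–(25) give
$$\eta((i+1)P)\ge c\,\alpha_i^{1+1/q}\ge c\,\alpha_j\cdots\alpha_i.$$
In either case, iterating (25) yields $\eta((j+\kappa)P)\ge c\,\alpha_j\cdots\alpha_{j+\kappa-1}$. For $M$ large enough, independently of $j$,
$$A_{j+\kappa}(\eta)\ge c\,\alpha_{j+\kappa}^S\ge2\alpha_{j+\kappa}.$$

By subadditivity, one of $v$ and $v+\eta$ has $A_{j+\kappa}\ge\alpha_{j+\kappa}$. Keep the corresponding disturbance. Each quantity in (24) loses at most a factor of two, so (24) holds for $j+1$. Later steps do not affect $A_j$. Thus the final solution satisfies $A_j(v)\ge2^{-\kappa}\alpha_j\to\infty$. ∎

The class in [8] allows $g$ to depend on time. In that class, superlinear growth can obstruct global tracking at every positive input delay.

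**Theorem 4.** *Let $G\ge0$ be known, smooth, even, and convex, with $G(r)/r\to\infty$ as $r\to\infty$. Let $\tau_i,\tau_s,\mu>0$, and consider the scalar plant*
$$\ddot x=\sigma(t)G(x(t-\tau_s))+u(t-\tau_i).$$
*There is an initial history such that, for every controller, some smooth $\sigma$ with $|\sigma|,|\dot\sigma|,|\ddot\sigma|\le\mu$ makes $x$ unbounded.*

*Proof.* Let $a\triangleq\min\{\tau_i,\tau_s\}/4$ and $t_k\triangleq-a+k(\tau_s+2a)$. Let $A_k$ be the mean of $|x|$ over $[t_k,t_k+a]$. Fix a smooth $\varphi\ge0$, supported in $(-a,2a)$, that obeys the bounds on $\sigma$ and equals some $\epsilon>0$ on $[0,a]$.

At step $k$, add $\pm\varphi(t-t_k-\tau_s)$ to $\sigma$. These terms have disjoint supports, and step $k$ does not alter $A_0,\dots,A_k$. The two choices give the same input and delayed state up to $t_{k+1}+a$.

By Jensen's inequality, their velocities differ by at least $2\epsilon aG(A_k)$ on $[t_{k+1}-a,t_{k+1}+a]$. Their positions then differ by at least $2\epsilon a^2G(A_k)$ on $[t_{k+1},t_{k+1}+a]$. One choice therefore gives $A_{k+1}\ge\epsilon a^2G(A_k)$. For a sufficiently large constant history, $A_{k+1}\ge2A_k$ for all $k$. ∎

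**Corollary 1.** *Consider the class of plants defined by Assumptions 1–4.*

*a) For $\bar d=0$, the following are equivalent: (i) condition (2) holds; (ii) one controller achieves global asymptotic tracking for the class; (iii) one controller keeps $x$ bounded for every plant and initial history.*

*b) Let $\bar d>0$, $L<\infty$, and $\rho(R,V)=C(1+R+V)^{p-1}$ with $C,p\ge1$. Suppose that $h/\underline\tau$ is not an integer, and let $p^*\triangleq\min\{2,1+1/\kappa\}$, with $p^*=2$ for $\kappa=0$. If $p<p^*$, one controller achieves global tracking with an ultimate bound independent of the plant and the initial history. If $p>p^*$ or $p=2$, no controller keeps $z$ bounded for the whole class.*

*Proof.* In a), Theorem 1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Theorem 2 with $\tau_i=h$ and $\tau_s=\underline\tau$ gives (iii)⇒(i).

In b), $p<p^*$ implies (2) and (3), so Theorem 1 applies. With $\tau_i=h$ and $\tau_s=\underline\tau$, Theorem 2 covers $p\ge2$ and Theorem 3 covers $p^*<p<2$. ∎

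*Remark 4.* Condition (2) permits $\rho(R,V)=\alpha(R)(1+V)^{p-1}$ with $1\le p<2$ and an arbitrarily fast growing $\alpha$. It fails for any bound that covers quadratic drag $\dot x|\dot x|$ or position-dependent damping $x\dot x$. Theorem 2 concerns the whole class defined by such a bound. It does not exclude global designs that use additional structure, such as a finite parametrization.

## VI. Conclusion

For second-order systems with unknown time-invariant dynamics and constant delays, under Assumptions 1–4, condition (2) is necessary and sufficient for global disturbance-free tracking. When it holds, arbitrarily long unknown input and state delays can be compensated. When it fails, an arbitrarily short known input delay is already too long. Disturbances add a restriction that depends on the ratio of the delays, and a drifting coefficient can rule out superlinear growth altogether.

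The construction relies on exact measurements and unconstrained inputs. The corresponding limits under measurement noise or input constraints remain open, as do the boundary cases in Corollary 1 b).
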